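\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\nR{{\hat{n}_{\mathrm{R}}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Inductive Proof of the AoI Tail Bound for Multi-Hop FCFS Systems with Periodic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-critical applications need guarantees on the tail of the Age of Information (AoI). For periodic updates sent through first-come-first-serve (FCFS) queues in tandem, Champati, Al-Zubaidy and Gross bounded this tail in closed form. Their proof writes a departure time as a nested maximum, applies union and Chernoff bounds, and evaluates a multiple series. We replace these steps by one induction on the packet index, whose inductive step is a three-line calculation. The assumptions are unchanged: the queues start empty, the service times are mutually independent and identically distributed at each node, and their moment generating functions at some $s>0$ are below $e^{s/R}$, where $R$ is the sampling rate. The proof gives the original constant, for any number of heterogeneous hops and at every time from the age limit onward. Starting it from Kingman's single-queue bound removes one factor from the result, and also from the remainder of the companion $\alpha$-relaxed bound. An example shows that the corresponding factor of the second hop cannot in general be removed.
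\end{abstract}

\section{Introduction}
In a networked control system, samples of a process travel over several links before they are acted upon. Their freshness is measured by the Age of Information (AoI) $\Delta(t)$, which is the age at time $t$ of the newest sample delivered so far~\cite{Kaul2012}. A natural reliability requirement is that $\Delta(t)$ should rarely exceed an \textit{age limit} $d$.

Champati, Al-Zubaidy and Gross~\cite{Champati} studied this requirement for a source that sends a packet every $T=1/R$ time units through two first-come-first-serve (FCFS) queues with independent i.i.d.\ service sequences. Let $M_k(s)$ be the Moment Generating Function (MGF) of the service time at node $k$, and let $\beta_k(s)=M_k(s)e^{-sT}$. Their main result~\cite[Theorem~4]{Champati} bounds the long-run probability that $\Delta(t)>d$ by
\begin{equation}\label{eq:twohop}
\frac{e^{-s(d-T)}M_1(s)M_2(s)}{(1-\beta_1(s))(1-\beta_2(s))}
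\end{equation}
for every $s>0$ with $\beta_1(s),\beta_2(s)<1$. They call this the \textit{Chernoff bound} and minimize it to select a sampling rate.

The shortest existing route to~\eqref{eq:twohop} that we know is the standard one of stochastic network calculus, which~\cite{Champati} follows. Even when streamlined, it has four steps:
\begin{enumerate}
\item solve the queuing recursion, by induction, as a maximum with one index per node;
\item bound this maximum by a sum over all index tuples;
\item apply Chernoff's inequality and factor the MGF of each term;
\item sum the resulting multiple geometric series.
\end{enumerate}
We observe that the recursion need not be solved, because the desired inequality can itself serve as the induction hypothesis. A packet waits for two events only: its own arrival and its predecessor's departure. Suppose that these have exponential tail bounds with constants $c$ and $c'$. Then the packet's departure has such a bound with constant $M_kc+\beta_kc'$, and the induction closes when
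\begin{equation*}
c'=M_kc+\beta_kc',\quad\text{that is,}\quad c'=\frac{M_k}{1-\beta_k}\,c.
\end{equation*}
This is exactly the factor that node $k$ contributes to~\eqref{eq:twohop}.

Under the model of~\cite{Champati}, restated in Section~\ref{sec:model}, we obtain the following.
\begin{itemize}
\item We prove the Chernoff bound for $N$ heterogeneous hops, all $t\ge d$, and all $s>0$ with every $\beta_k(s)<1$ (Theorem~\ref{thm:main}). This contains Theorems~2, 4 and~6 of~\cite{Champati}. The entire proof is Lemma~\ref{lem:tag}, Lemma~\ref{lem:hop}, and the few lines after the theorem.
\item Under the same conditions, we show that the bound may be multiplied by $1-\beta_1(s)$ (Corollary~\ref{cor:better}). We derive the $\alpha$-relaxed bounds of~\cite[Theorems~3 and~5]{Champati} with the same gain in their remainder term (Theorem~\ref{thm:alpha}).
\item The results of~\cite{Champati} are phrased as limits in $t$, which need not exist. We identify the lower and upper limits (Theorem~\ref{thm:steady}). Our bounds apply to both.
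\end{itemize}

Section~\ref{sec:related} describes the earlier work and what we take from it. Section~\ref{sec:model} fixes the model, and Section~\ref{sec:aoi} relates AoI to departure times. Section~\ref{sec:single} treats one hop, and Section~\ref{sec:multi} chains the hops together. Two examples follow in Section~\ref{sec:examples}, and closing remarks in Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}
The four-step method above is used for end-to-end delay in, for example, \cite{Fidler2006,FidlerJiang}. The authors in~\cite{Champati} brought it to AoI by tagging the first packet generated at or after time $t-d$. We use their tagged packet, and reprove the one fact about it that we need. Later network-calculus bounds for AoI include a min-plus formulation~\cite{Noroozi} and an analysis of parallel systems~\cite{FidlerParallel}. The general idea of passing an exponential bound from the input of a node to its output goes back to~\cite{YaronSidi,Chang}, where the bounds describe the traffic in time intervals.

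Proving a tail bound by induction on the queuing recursion is due to Kingman~\cite{Kingman1970}, who obtained in this way the GI/G/1 bound that he had first proved with a martingale~\cite{Kingman1964}. Our Lemma~\ref{lem:kingman} is his result and his argument. The authors in~\cite{Liu} extended such bounds to single queues with Markov additive input.

The closest work on tandems is by Ciucu and Mehri~\cite{CiucuMehri}. They start from the nested-maximum representation, derive an integral equation for the joint distribution of several maxima of random walks, prove a comparison theorem for it, and construct polynomial-exponential bounds. A ratio of the form $\beta_2/(1-\beta_2)$ already arises there from matching coefficients. Their method covers renewal arrivals and aims at much sharper estimates than~\eqref{eq:twohop}. For~\eqref{eq:twohop}, we show that the marginal tails of the departure times suffice, with no representation formula or comparison theorem.

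Our two refinements also have precedents. Bouillard~\cite{Bouillard} improved tandem bounds, in a discrete-time model, by using a martingale at one server. Corollary~\ref{cor:better} is a gain of that kind. Fan \textit{et al.}~\cite{Fan} tighten a single-queue tail bound by repeatedly applying the one-step dynamics, and our proof of Theorem~\ref{thm:alpha} iterates in a similar way. Our contribution is the hop-by-hop form of Kingman's induction in Lemma~\ref{lem:hop}, and the short derivation of the AoI bounds that results from it.

\section{System Model and Problem Statement}\label{sec:model}
Packet $n\in\{0,1,\ldots\}$ is generated at time $nT$, where $T=1/R$, and visits nodes $1,\ldots,N$ in order. Each node is an initially empty, work-conserving FCFS server with an infinite buffer. Packet $n$ needs service time $X_k^n\ge0$ at node $k$. These variables are mutually independent, and their distribution may depend on $k$ but not on $n$.

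Let $D_k(n)$ be the time at which packet $n$ leaves node $k$. We regard the source as node $0$, so that $D_0(n)=nT$, and put $D_k(-1)=-\infty$. For $k\ge1$ and $n\ge0$, the system is defined by
\begin{equation}\label{eq:rec}
D_k(n)=\max\{D_{k-1}(n),D_k(n-1)\}+X_k^n.
\end{equation}
The two arguments of the maximum involve only earlier nodes or earlier packets. Hence \textit{this pair is independent of $X_k^n$}.

The AoI at the destination is
\begin{equation*}
\Delta(t)\triangleq t-\max\{nT: n\ge0,\ D_N(n)\le t\},
\end{equation*}
with $\Delta(t)=\infty$ before the first delivery. We write
\begin{gather*}
M_k(s)\triangleq\E[e^{sX_k^0}],\qquad \beta_k(s)\triangleq M_k(s)e^{-sT},\\
\mathcal S\triangleq\{s>0:\beta_k(s)<1\text{ for }k=1,\ldots,N\},
\end{gather*}
and omit the argument $s$ when it is fixed. Given $d>0$, our task is to bound $\P\{\Delta(t)>d\}$, for each $s\in\mathcal S$, by
\begin{equation}\label{eq:Psi}
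\Psi_N(s,d,R)\triangleq e^{-s(d-T)}\prod_{k=1}^N\frac{M_k(s)}{1-\beta_k(s)}.
\end{equation}
Table~\ref{tab:symbols} collects the notation.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{List of Symbols}\label{tab:symbols}
\centering
\begin{tabular}{|l|l|}
\hline
$R$, $T$ & Sampling rate and period \\ \hline
$d$ & Age limit \\ \hline
$X_k^n$ & Time needed to serve packet $n$ at node $k$ \\ \hline
$D_k(n)$ & Time at which packet $n$ leaves node $k$ \\ \hline
$M_k$, $\beta_k$ & MGFs of $X_k^n$ and of $X_k^n-T$ \\ \hline
$\nR$ & First packet generated at or after $t-d$ \\ \hline
$F_k(x)$ & $\sup_{n\ge0}\P\{D_k(n)>nT+x\}$ \\ \hline
\end{tabular}
\end{table}

\section{AoI Violation Probability Analysis}\label{sec:aoi}
For $t\ge d$, the tagged packet of~\cite{Champati} is $\nR\triangleq\lceil R(t-d)\rceil$. It satisfies
\begin{equation}\label{eq:phase}
d-T<t-\nR T\le d.
\end{equation}

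\begin{lemma}\label{lem:tag}
For $t\ge d$, we have $\Delta(t)>d$ if and only if $D_N(\nR)>t$.
\end{lemma}
\begin{proof}
By definition, $\Delta(t)\le d$ means that $D_N(n)\le t$ for some $n\ge\nR$. Since $D_N(n)$ is non-decreasing in $n$, this is the same as $D_N(\nR)\le t$.
\end{proof}

The next theorem explains how the long-run violation probability should be understood. None of our upper bounds depends on it. For real $x$, define
\begin{equation}\label{eq:F}
F_k(x)\triangleq\sup_{n\ge0}\P\{D_k(n)>nT+x\}.
\end{equation}

\begin{theorem}\label{thm:steady}
In the model of Section~\ref{sec:model}, for all $R,d>0$,
\begin{align*}
\liminf_{t\to\infty}\P\{\Delta(t)>d\}&=F_N(d),\\
\limsup_{t\to\infty}\P\{\Delta(t)>d\}&=F_N(d-T).
\end{align*}
If $R<1/d$, the upper limit is $1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:steady}.
\end{proof}

\textbf{\textit{Remark 1:}} The two limits can differ even in a stable system with $R\ge1/d$. For one node with constant service time $1/2$ and $T=d=1$, they are $0$ and $1$. Lemma~\ref{lem:tag} and Theorem~\ref{thm:steady} give the characterization of~\cite[Theorem~1]{Champati} in a form that does not presume a limit.

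\section{Single-Hop Scenario}\label{sec:single}
Fix $s>0$. We call $D_k$ \textit{$c$-bounded} if
\begin{equation}\label{eq:bounded}
\P\{D_k(n)>t\}\le c\,e^{s(nT-t)}\quad\text{for all }n\ge0,\ t\in\mathbb R.
\end{equation}
We require~\eqref{eq:bounded} for all real $t$, including those for which it is trivial. We can then replace $t$ by an independent random time, by conditioning on that time, without distinguishing cases.

\subsection{One Hop with an Exponentially Bounded Input}
\begin{lemma}\label{lem:hop}
Let $k\ge1$ and $\beta_k<1$. If $D_{k-1}$ is $c$-bounded, then $D_k$ is $c'$-bounded, where $c'=cM_k/(1-\beta_k)$.
\end{lemma}
\begin{proof}
We use induction on $n$, starting from $n=-1$, where $\P\{D_k(n)>t\}=0$. For $n\ge0$, put $X=X_k^n$. Then
\begin{align}
&\P\{D_k(n)>t\}\nonumber\\
&\overset{(a)}{\le}\P\{D_{k-1}(n)>t-X\}+\P\{D_k(n-1)>t-X\}\nonumber\\
&\overset{(b)}{\le}(c+c'e^{-sT})\,\E[e^{s(nT-t+X)}]\nonumber\\
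&=(cM_k+c'\beta_k)\,e^{s(nT-t)}=c'e^{s(nT-t)}.\label{eq:step}
\end{align}
Step (a) follows from~\eqref{eq:rec}. In step (b) we condition on $X$, which is independent of both departure times, and apply the assumption on $D_{k-1}$ and the induction hypothesis.
\end{proof}

The dependence between $D_{k-1}(n)$ and $D_k(n-1)$ plays no role, and the input need not be a renewal process. This is why the lemma applies at every node of a tandem.

\subsection{A Refinement for Periodic Input}
At the first node, Kingman's argument~\cite{Kingman1970} gives a smaller constant. We use it only for the improvements that follow Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:kingman}
If $\beta_1\le1$, then $D_1$ is $M_1$-bounded.
\end{lemma}
\begin{proof}
We again use induction from $n=-1$. Given the bound for packet $n-1$, we have, for all real $u$,
\begin{equation*}
\P\{\max\{nT,D_1(n-1)\}>u\}\le e^{s(nT-u)}.
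\end{equation*}
Indeed, for $u<nT$ the right side exceeds $1$. For $u\ge nT$ the left side is $\P\{D_1(n-1)>u\}\le\beta_1e^{s(nT-u)}$. Now condition on $X_1^n$, set $u=t-X_1^n$, and take expectations.
\end{proof}

\section{Extensions to Two-Hop and N-Hop Scenarios}\label{sec:multi}
\subsection{The Chernoff Bound}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for all $N\ge1$, $s\in\mathcal S$ and $t\ge d$,
\begin{equation*}
\P\{\Delta(t)>d\}=\P\{D_N(\nR)>t\}\le\Psi_N(s,d,R).
\end{equation*}
\end{theorem}
\begin{proof}
The equality is Lemma~\ref{lem:tag}. The source $D_0(n)=nT$ is $1$-bounded, because $e^{s(nT-t)}>1$ whenever $nT>t$. Applying Lemma~\ref{lem:hop} at nodes $1,\ldots,N$ gives
\begin{equation*}
\P\{D_N(\nR)>t\}\le e^{s(\nR T-t)}\prod_{k=1}^N\frac{M_k}{1-\beta_k},
\end{equation*}
and $\nR T-t<-(d-T)$ by~\eqref{eq:phase}.
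\end{proof}

Since $s$ and $t$ are arbitrary, it follows that
\begin{equation*}
\limsup_{t\to\infty}\P\{D_N(\nR)>t\}\le\inf_{s\in\mathcal S}\Psi_N(s,d,R).
\end{equation*}
For $N=2$ this is~\cite[Theorem~4]{Champati}. For $N=1$ it is~\cite[Theorem~2]{Champati}, and for $N$ identical nodes it is~\cite[Theorem~6]{Champati}.

Starting the same chain at node $1$ improves the constant. For $k\ge1$, let
\begin{equation*}
C_k\triangleq M_1\prod_{j=2}^k\frac{M_j}{1-\beta_j}.
\end{equation*}

\begin{corollary}\label{cor:better}
Let $s>0$ satisfy $\beta_1\le1$ and $\beta_k<1$ for $2\le k\le N$. Then $D_k$ is $C_k$-bounded for $1\le k\le N$, and for all $t\ge d$,
\begin{equation*}
\P\{\Delta(t)>d\}\le C_Ne^{-s(d-T)}.
\end{equation*}
For $s\in\mathcal S$, the right side equals $(1-\beta_1)\Psi_N(s,d,R)$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:kingman} at node $1$ and Lemma~\ref{lem:hop} at the other nodes. Then apply Lemma~\ref{lem:tag} and~\eqref{eq:phase}.
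\end{proof}

\subsection{The $\alpha$-Relaxed Bound}
When sums of service times have computable distributions, the authors in~\cite{Champati} use a second estimate, the \textit{$\alpha$-relaxed bound}. It consists of finitely many exact probabilities and an exponential remainder. For a vector $\mathbf v=(v_1,\ldots,v_N)$ of non-negative integers, let
\begin{equation*}
\Phi(\mathbf v,R)\triangleq\P\Bigg\{\sum_{k=1}^N\sum_{i=0}^{v_k}X_k^i>d+\frac{\sum_{k=1}^Nv_k-1}{R}\Bigg\}.
\end{equation*}

\begin{theorem}\label{thm:alpha}
In the model of Section~\ref{sec:model}, for all integers $K\ge1$, all $s\in\mathcal S$ and all $t\ge d$,
\begin{align*}
&\P\{\Delta(t)>d\}\le\sum_{\mathbf v\in\{0,\ldots,K-1\}^N}\Phi(\mathbf v,R)\\
&\qquad+(1-\beta_1)\Psi_N(s,d,R)\Bigg[1-\prod_{k=1}^N(1-\beta_k^K)\Bigg].
\end{align*}
\end{theorem}
\begin{proof}
At each node, we apply step (a) of~\eqref{eq:step} $K$ times before inserting the bound of Corollary~\ref{cor:better}. Appendix~\ref{app:alpha} contains the calculation.
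\end{proof}

The bracket equals $\beta_1^K$ for $N=1$, and $\beta_1^K+\beta_2^K-\beta_1^K\beta_2^K$ for $N=2$. Replacing the factor $1-\beta_1$ by $1$ and optimizing over $s$ therefore gives Theorems~3 and~5 of~\cite{Champati}.

\section{Application Examples: Exponential and Deterministic Service}\label{sec:examples}
In both examples, node $1$ has exponential service times with rate $\mu>R$. Then $\beta_1(s)=\mu e^{-sT}/(\mu-s)$ is strictly convex on $[0,\mu)$. It starts at $1$ with negative slope and tends to infinity. Hence $\beta_1(s^*)=1$ for a unique $s^*\in(0,\mu)$, we have $\beta_1'(s^*)>0$, and $\beta_1<1$ exactly on $(0,s^*)$.

\subsection{Single Hop: The Size of the Gain}
Let $N=1$ and $d>T$. Since $M_1(s^*)=e^{s^*T}$, Corollary~\ref{cor:better} gives the bound $e^{-s^*(d-2T)}$. For $s\in(0,s^*)$, convexity gives $1-\beta_1(s)\le\beta_1'(s^*)(s^*-s)$. Using $M_1\ge1$ and $e^y\ge y$, we obtain
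\begin{align*}
\Psi_1(s,d,R)&\ge e^{-s^*(d-T)}\frac{e^{(s^*-s)(d-T)}}{\beta_1'(s^*)(s^*-s)}\\
&\ge\frac{d-T}{\beta_1'(s^*)}\,e^{-s^*(d-T)}.
\end{align*}
Thus the ratio of the optimized Chernoff bound to the bound of Corollary~\ref{cor:better} grows at least linearly in $d$.

\subsection{Two Hops: The Second Factor Cannot Be Dropped}
Although~\eqref{eq:twohop} is symmetric in the two nodes, $(1-\beta_2)\Psi_2$ is not a valid bound in general. Let node $2$ have constant service time $T-T/m$, where $m\ge2$ is an integer. For $n\ge m-1$ and $0\le v<m$, recursion~\eqref{eq:rec} gives
\begin{align*}
D_2(n)&\ge(n-v)T+X_1^{n-v}+(v+1)(T-T/m)\\
&\ge nT+X_1^{n-v}.
\end{align*}
By Lemma~\ref{lem:tag} and~\eqref{eq:phase}, for all sufficiently large $t$,
\begin{equation}\label{eq:lower}
\P\{\Delta(t)>d\}\ge1-(1-e^{-\mu d})^m.
\end{equation}
Now fix $s\in(0,s^*)$. For every $m$ we have $s\in\mathcal S$ and
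\begin{equation*}
(1-\beta_2)\Psi_2(s,d,R)\le\frac{e^{-s(d-2T)}M_1}{1-\beta_1}.
\end{equation*}
The right side does not depend on $m$. Choose $d$ to make it smaller than $1/2$, and then choose $m$ to make the right side of~\eqref{eq:lower} larger than $1/2$.

\section{Conclusion and Future Work}\label{sec:conclusion}
For periodic updates in an FCFS tandem with independent i.i.d.\ service sequences, the Chernoff bound of~\cite{Champati} follows from one fact: a node with $\beta_k<1$ preserves an exponential tail bound and multiplies its constant by $M_k/(1-\beta_k)$. This fact is checked directly on the recursion that defines the queue. The same argument yields the $\alpha$-relaxed bound, and Kingman's estimate at the first node improves both. A natural next step is to allow Markov-modulated service times, with a vector of constants in place of $c$, in the spirit of~\cite{Liu}.

\appendices

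\section{Proof of Theorem~\ref{thm:steady}}\label{app:steady}
Let $G_n(x)=\P\{D_N(n)>nT+x\}$. We first recall the monotonicity argument of Loynes~\cite{Loynes}. Delete packet $0$, that is, replace each $D_k(0)$ by $-\infty$. By~\eqref{eq:rec}, no other departure time increases. The remaining system is distributed as the original one, shifted by one packet and by $T$ time units. Hence $G_n(x)\le G_{n+1}(x)$, and $G_n(x)$ increases to $F_N(x)$.

By Lemma~\ref{lem:tag}, $\P\{\Delta(t)>d\}=G_{\nR}(t-\nR T)$. Therefore~\eqref{eq:phase} gives
\begin{equation*}
G_{\nR}(d)\le\P\{\Delta(t)>d\}\le F_N(d-T).
\end{equation*}
So the lower limit is at least $F_N(d)$, and the upper limit is at most $F_N(d-T)$.

Fix $x\in(d-T,d]$. At the times $t=nT+x$ with $n\ge1$, we have $\nR=n$, so the violation probability converges to $F_N(x)$ along this sequence. The choice $x=d$ identifies the lower limit. The upper limit is at least
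\begin{equation*}
\sup_{d-T<x\le d}\ \sup_{n}G_n(x)=\sup_nG_n(d-T)=F_N(d-T),
\end{equation*}
where we exchanged the suprema and used that each $G_n$ is non-increasing and right-continuous. Finally, if $R<1/d$, then $d-T<0$, and $F_N(d-T)=1$ because $D_N(n)\ge nT$.

\section{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}
The functions $F_k$ in~\eqref{eq:F} are non-increasing, and hence measurable. We have $F_0(x)=1$ for $x<0$ and $F_0(x)=0$ otherwise. For $k\ge1$, Corollary~\ref{cor:better} gives $F_k(x)\le C_ke^{-sx}$.

In step (a) of~\eqref{eq:step}, put $t=nT+x$, condition on $X$, and take the supremum over $n$. For all real $x$, this gives
\begin{equation}\label{eq:Frec}
F_k(x)\le\E[F_{k-1}(x-X_k^0)]+\E[F_k(x+T-X_k^0)].
\end{equation}
Let $Y_k(v)=\sum_{i=0}^vX_k^i-vT$, so that $\E[e^{sY_k(v)}]=M_k\beta_k^v$. Substituting~\eqref{eq:Frec} into its own last term $K-1$ times, each time with a new independent service time, yields
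\begin{align}
F_k(x)&\le\sum_{v=0}^{K-1}\E[F_{k-1}(x-Y_k(v))]\nonumber\\
&\qquad+\E[F_k(x+T-Y_k(K-1))]\nonumber\\
&\le\sum_{v=0}^{K-1}\E[F_{k-1}(x-Y_k(v))]+\beta_k^KC_ke^{-sx}.\label{eq:Kstep}
\end{align}
Define $p_k=\prod_{j=1}^k(1-\beta_j^K)$ and
\begin{equation*}
B_k(x)=\sum_{0\le v_1,\ldots,v_k<K}\P\{Y_1(v_1)+\cdots+Y_k(v_k)>x\}.
\end{equation*}
We claim that, for $1\le k\le N$ and all real $x$,
\begin{equation}\label{eq:claim}
F_k(x)\le B_k(x)+(1-p_k)C_ke^{-sx}.
\end{equation}
For $k=1$ this is~\eqref{eq:Kstep}. For $k\ge2$, insert the claim for $k-1$ into~\eqref{eq:Kstep}. By independence of the nodes, the terms containing $B_{k-1}$ add up to $B_k(x)$. Since
\begin{equation*}
C_{k-1}\sum_{v=0}^{K-1}M_k\beta_k^v=C_k(1-\beta_k^K),
\end{equation*}
the other terms add up to $C_ke^{-sx}$ times
\begin{equation*}
(1-p_{k-1})(1-\beta_k^K)+\beta_k^K=1-p_k.
\end{equation*}
This proves~\eqref{eq:claim}.

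By Lemma~\ref{lem:tag} and~\eqref{eq:phase}, $\P\{\Delta(t)>d\}\le F_N(d-T)$. The theorem now follows from~\eqref{eq:claim} with $k=N$ and $x=d-T$, because $B_N(d-T)$ is the sum of the terms $\Phi(\mathbf v,R)$ in its statement and $C_Ne^{-s(d-T)}=(1-\beta_1)\Psi_N(s,d,R)$.

\end{document}
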